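# The Price of Reusing Random Seeds in Distributionally Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp guarantees for model-based robust reinforcement learning assume that different state-action pairs are sampled independently. In practice one often draws $N$ random seeds, or observes $N$ values of an exogenous input, and replays them at every pair. We ask whether distributionally robust value iteration (DRVI) remains efficient on such data. Let $H$ be the effective horizon and $\sigma$ the uncertainty level. Under the total variation distance, DRVI keeps the minimax rate after a polynomial burn-in. Under the $\chi^2$ divergence it does not. For $\sigma\le1$ and $N$ beyond a fixed polynomial, sharing multiplies its worst-case error by
$$1+H\,N^{-\Theta(1/(\sigma H))},$$
up to a logarithmic factor. Thus, at constant $\sigma$, DRVI needs $\widetilde\Theta(H^6/\varepsilon^2)$ seeds instead of $\widetilde\Theta(H^4/\varepsilon^2)$, unless $\varepsilon$ is exponentially small. It returns to the minimax rate only after $H^{\Theta(H)}$ seeds. Its value estimates stay accurate throughout, and a variance-reduced method avoids the loss.

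**Keywords:** robust Markov decision processes, common random numbers, sample average approximation, sample complexity, algorithmic stability

## 1 Introduction

A policy trained in a simulator is rarely deployed in that simulator. Robust Markov decision processes (RMDPs) guard against the mismatch by scoring a policy under the least favorable kernel within distance $\sigma$ of the nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005).

Shi et al. (2023) asked what this protection costs in data, and found that the answer depends on the distance. Let $H=1/(1-\gamma)$ and let $\sigma$ be constant. An $\varepsilon$-optimal policy takes about $H^2/\varepsilon^2$ samples per state-action pair under the total variation (TV) distance and $H^4/\varepsilon^2$ under the $\chi^2$ divergence, against $H^3/\varepsilon^2$ without robustness. Both robust rates are attained by DRVI, which solves the RMDP centered at the empirical kernel.

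These results give each state-action pair its own independent sample. Data often arrive differently. An inventory manager has one list of past demands and applies it to every stock level and every order. A simulation study uses common random numbers so that alternatives face the same scenarios. In both cases the next state is $F(s,a,\xi)$, and the same draws $\xi_1,\dots,\xi_N$ serve all pairs. Each row of the empirical kernel has exactly the law that it has under independent sampling. Only the dependence between rows changes. *Does DRVI still learn at the minimax rate?*

### 1.1 Prior art and open questions

- *The sharp analyses of plug-in policies use independence.* Agarwal et al. (2020), Li et al. (2020) and Shi et al. (2023) delete the samples of one state and use their independence from the rest of the model. With shared seeds, the rest of the model can reveal the deleted samples completely.

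- *Accurate values need not give a good policy.* Wang et al. (2024) determine the minimax rate in $N$ for estimating the robust value function from shared noise samples. Acting greedily on an accurate value function can lose a factor $H$ in error (Singh and Yee, 1994), and so $H^2$ in sample size. Under independent sampling DRVI escapes this loss. We know of no work that asks whether it still does so with shared seeds.

### 1.2 Main contributions

| | TV | $\chi^2$, $\sigma\lesssim 1/H$ | $\chi^2$, $\sigma\asymp1$ |
|---|---|---|---|
| Minimax lower bound (Shi et al.) | $\frac{H^2\min\{H,1/\sigma\}}{\varepsilon^2}$ | $\frac{H^3}{\varepsilon^2}$ | $\frac{H^4}{\varepsilon^2}$ |
| DRVI, independent samples (Shi et al.) | $\frac{H^2\min\{H,1/\sigma\}}{\varepsilon^2}$ | $\frac{H^3(1+\sqrt\sigma H)}{\varepsilon^2}$ | $\frac{H^4}{\varepsilon^2}$ |
| **DRVI, shared seeds (this paper)** | $\frac{H^2\min\{H,1/\sigma\}}{\varepsilon^2}+\frac{H^3}{\varepsilon}$ | $\frac{H^3}{\varepsilon^2}+\mathrm{poly}(H)$ | $\frac{H^6}{\varepsilon^2}$, tight for $\varepsilon\ge e^{-O(H)}$ |

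*Table 1: Samples per state-action pair, with logarithmic factors omitted.*

Our main results are upper and lower bounds for DRVI under the $\chi^2$ divergence (Theorems 2 and 3).

- **A loss in the leading term.** When $\min\{\sigma,1\}H\gtrsim\log N$, DRVI needs $\widetilde\Theta(\sigma H^6/\varepsilon^2)$ seeds. This is $H^2$ times the minimax rate, and the hard instances have polynomial size.
- **An exponential burn-in.** For $\sigma\le1$ and $\sigma H$ large, the sample size from which DRVI is minimax optimal is $H^{\Theta(\sigma H)}$. For $\sigma\lesssim1/H$ it is polynomial.

Two shorter results, proved with existing methods, locate the cause. Neither effect occurs for standard MDPs or under the TV distance (Theorem 1). Neither is information-theoretic (Proposition 1).

**Technical novelty.** The lower bound makes the controller and the adversary play a counting game whose value reveals whether a given seed is *absent* from the data. The upper bound cannot use uniform stability, because one seed can move the empirical value by as much as the whole statistical error. We show instead that a seed can have a large effect in one direction only, that a typical seed has a small effect, and that together these facts give exponential tail bounds.

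**Notation and paper organization.** We write $PW$, $\mathrm{sd}_P(W)$ and $\|W\|_P$ for the mean, standard deviation and $L^2(P)$ norm of $W$. We put $[W]_\alpha=\min\{W,\alpha\}$ and $[N]=\{1,\dots,N\}$. Operations on vectors are entrywise, and the span of $W$ is $\max W-\min W$. The symbols $\lesssim$ and $C$ refer to universal constants. Sections 2 and 3 set up the problem, Section 4 states the results, and Section 5 presents the main tools. Full proofs are in the appendices.

## 2 Problem formulation

**Robust MDPs.** There are $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in[1/2,1)$, and nominal transition laws $P_{s,a}$. For a distribution $P$ on a finite set, $\mathcal U^\sigma(P)$ is one of the balls
$$\Big\{Q:\tfrac12\|Q-P\|_1\le\sigma\Big\},\ \ \sigma\in[0,1),\qquad \Big\{Q\ll P:\sum_y\frac{(Q(y)-P(y))^2}{P(y)}\le\sigma\Big\},\ \ \sigma>0 .$$
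Let $\rho_P(W)=\min_{Q\in\mathcal U^\sigma(P)}QW$. The robust value $V^\pi$ of a policy is the fixed point of
$$(\mathcal T^\pi W)(s)=r(s,\pi(s))+\gamma\rho_{P_{s,\pi(s)}}(W).$$
Some policy $\pi^\star$ attains $V^\star=\max_\pi V^\pi$ at all states. The error of $\pi$ is $\mathrm{err}(\pi)=\|V^\star-V^\pi\|_\infty$. We drop the subscript $(s,a)$ in statements that hold at every pair.

**Sampling mechanism: shared seeds.** A *seed* is a random map $\xi$ from state-action pairs to states with $\xi(s,a)\sim P_{s,a}$. Its entries may be dependent in any way. The learner sees $N$ independent copies $\xi_1,\dots,\xi_N$. Independent entries give the usual generative model.

**Benchmark.** Fix $\delta\in(0,1/4]$ and put
$$\ell=\log\frac{SAN}{\delta},\qquad \Lambda=\begin{cases}\min\{H,1/\sigma\}&\text{(TV)},\\ H(1+\sigma H)&(\chi^2),\end{cases}\qquad \varepsilon_N=H\sqrt{\frac{\Lambda\ell}{N}}.$$
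By Theorems 2 and 4 of Shi et al. (2023), every algorithm has worst-case error $\gtrsim\min\{H,\varepsilon_N/\sqrt\ell\}$ with constant probability. Those theorems assume $\gamma\ge3/4$ in the $\chi^2$ case, and $\sigma$ bounded away from $1$ in the TV case.

## 3 Model-based algorithm

Let $\widehat P_{s,a}$ be the empirical law of $\xi_1(s,a),\dots,\xi_N(s,a)$. We take DRVI to be run to convergence. It finds the solution of
$$\widehat V(s)=\max_a\big\{r(s,a)+\gamma\rho_{\widehat P_{s,a}}(\widehat V)\big\}$$
and returns any policy $\widehat\pi$ attaining the maxima.

For $0\le W\le H$, the inner problem has the following dual forms (Iyengar, 2005; Shi et al., 2023, Lemmas 1 and 2):
$$\text{TV:}\qquad \rho_P(W)=\max_{\min W\le\alpha\le\max W}\big\{P[W]_\alpha-\sigma(\alpha-\min W)\big\},\tag{1}$$
$$\chi^2:\qquad \rho_P(W)=\max_{\alpha,c\in[0,H]}\big\{P[W]_\alpha-\sqrt\sigma\,\|[W]_\alpha-c\|_P\big\}.\tag{2}$$
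In (2) we wrote the standard deviation as a minimum over centers $c$. The right side of (2) depends only on the law of $W$ under $P$. So DRVI is also the sample average approximation of the control problem whose $\chi^2$ ball surrounds the law of the noise.

## 4 Theoretical guarantees

### 4.1 The case of TV distance: sharing does not change the leading term

**Theorem 1.** *Under the TV distance, for every $\sigma\in[0,1)$ and every seed distribution, with probability at least $1-\delta$,*
$$\mathrm{err}(\widehat\pi)\lesssim\varepsilon_N+\frac{H^3\ell^2}{N}.$$

Standard MDPs are the case $\sigma=0$. The first term dominates once $N\ge H^4\ell^3$.

### 4.2 The case of $\chi^2$ divergence: sharing has a price

**Theorem 2 (Upper bound).** *Let $k=\lceil(1+\sigma)H^2\ell\rceil$ and $\Gamma=H\log(1+\sigma)$. Under the $\chi^2$ divergence, for every $\sigma>0$ and every seed distribution, with probability at least $1-\delta$ we have $\|\widehat V-V^\star\|_\infty\lesssim\varepsilon_N$ and*
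$$\mathrm{err}(\widehat\pi)\lesssim\varepsilon_N\Big(1+H\min\big\{1,(k^{10}/N)^{1/\Gamma}\big\}\Big).$$

**Theorem 3 (Lower bound).** *Let $\bar\sigma=\min\{\sigma,1\}$. Suppose that $\bar\sigma H\ge300$ and $N\ge\max\{H,\sigma\}$. There are a $\chi^2$ RMDP with $S\le N^{14}$ and $A=N$, a seed distribution, and a state $s_0$ such that, with probability at least $7/8$,*
$$V^\star(s_0)-V^{\widehat\pi}(s_0)\ \ge\ \frac1{128}\,N^{-150/(\bar\sigma H)}\min\Big\{H,\sqrt{\frac{\sigma H^6}{N}}\Big\}.$$

**Remark 1.** The instance depends on $N$. The disjoint union of the instances for $N\le N_{\max}$ has size polynomial in $N_{\max}$ and is hard for each such $N$.

**The inflation factor.** Let $\sigma\le1$ and $N\ge k^{20}$. Theorem 2 bounds $\mathrm{err}(\widehat\pi)/\varepsilon_N$ by a constant times $1+HN^{-1/(2\sigma H)}$. Theorem 3 and the minimax lower bound show that this ratio can be of order $(1+HN^{-150/(\sigma H)})/\sqrt\ell$. (If $\sigma H<300$, the second summand is at most one, so the minimax bound suffices.) This is the formula in the abstract.

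**Tight sample complexity of DRVI.** In the setting of Theorem 3, suppose $\log N\lesssim\bar\sigma H$. Both bounds then equal $\min\{H,\sqrt{\sigma H^6/N}\}$, up to constants and a factor $\sqrt\ell$. So DRVI needs $\widetilde\Theta(\sigma H^6/\varepsilon^2)$ seeds. It suffers the full loss of a generic greedy policy.

**The burn-in.** The error is $O(\varepsilon_N)$ as soon as $N\ge k^{10}H^{\sigma H}$. Conversely, let $\sigma\le1$, $\delta=1/4$ and $H^4\le N\le H^{\sigma H/600}$. The instance of Theorem 3 has $\ell\lesssim H\log H$, and its error is $\gtrsim\varepsilon_NH^{1/4}/\sqrt{\log H}$. Hence, among models with $\log(SA)\le\mathrm{poly}(H)$, the burn-in is $H^{\Theta(\sigma H)}$ for large $\sigma H$. It is polynomial exactly when $\sigma=O(1/H)$. This is also the range in which the lower bound of Shi et al. shows no premium for robustness.

**The loss belongs to the algorithm.** The monotone variance-reduction scheme of Sidford et al. (2018) can be adapted to avoid it.

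**Proposition 1.** *Under the $\chi^2$ divergence, let $\varepsilon\in(0,1]$ and $\ell'=\log\frac{SAH(1+\sigma)}{\varepsilon\delta}$. There is an algorithm that uses $O\big(H^3(1+\sigma H)\ell'^2/\varepsilon^2\big)$ seeds and, for every seed distribution, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

### 4.3 Why the two cases differ

This subsection is informal. A seed carries empirical mass $1/N$. Under TV it can move the values by at most $H^2/N$. A $\chi^2$ adversary can inflate its mass to about $\sqrt{\sigma/N}$, so one seed can move the values by $H^2\sqrt{\sigma/N}$.

This large effect can only lower values. To mislead a policy repeatedly, however, the model must make sampled successors look *better* than unsampled ones. Counting reverses the sign: a seed is absent from a sample of $N$ distinct seeds exactly when $N$ *other* seeds are present.

The controller and the adversary can test this condition by binary search. The adversary must make about $\log N$ binary choices, and each takes about $1/\sigma$ steps. Discounting therefore shrinks the signal by $\exp(-\Theta(\log N)/(\sigma H))$. Theorem 2 shows that no instance can transmit the signal much faster.

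## 5 Analysis

### 5.1 Preliminaries

Put $\kappa=\sqrt{\ell/N}$, so that $\varepsilon_N=\kappa H\sqrt\Lambda$. Let $B=H$ for $\chi^2$ and $B=2\Lambda$ for TV. Every true or empirical robust value function has span at most $B$; for TV this is Lemma 6 of Shi et al. (2023). In both cases $B+\sigma B^2\lesssim\Lambda$.

If $W$ has span at most $B$ and $Q\in\mathcal U^\sigma(P)$, then
$$\mathrm{sd}_P(W)\le\|W-QW\|_P\le\mathrm{sd}_Q(W)+B\|\sqrt P-\sqrt Q\|_2\le\mathrm{sd}_Q(W)+C\sqrt\Lambda,\tag{3}$$
because $\|\sqrt P-\sqrt Q\|_2^2\le2\sigma$ for either ball.

The next three lemmas are proved in Appendix A. None uses independence between state-action pairs.

**Lemma 1.** *Let $W$ be a fixed vector with entries in an interval of length $B$. With probability at least $1-\delta$, at every pair and for all $\alpha,c$ in that interval,*
$$|(\widehat P-P)[W]_\alpha|\lesssim\kappa\,\mathrm{sd}_P(W)+\kappa^2B,\qquad \big|\|[W]_\alpha-c\|_{\widehat P}-\|[W]_\alpha-c\|_P\big|\lesssim\kappa B.$$
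*In particular, $|\mathrm{sd}_{\widehat P}(W)-\mathrm{sd}_P(W)|\lesssim\kappa B$.*

In the $\chi^2$ case we always take the interval to be $[0,H]$. The second lemma is a form of the total variance bound of Azar et al. (2013).

**Lemma 2.** *Let $Q$ be a stochastic matrix and let $a_0,a_1\ge0$. Suppose that*
$$0\le W\le B,\qquad 0\le e\le a_1\mathrm{sd}_Q(W)+a_0,\qquad W\le1+\gamma QW+e.$$
*Then $\|(\mathrm{Id}-\gamma Q)^{-1}e\|_\infty\lesssim a_1H\sqrt B+a_1^2HB+a_0H$.*

**Lemma 3.** *On the event of Lemma 1 for $W=V^\star$, the following hold.*

*(a) $\|\widehat V-V^\star\|_\infty\lesssim\varepsilon_N$.*

*(b) Suppose that $\kappa H\le1$ and that, for some $\omega\ge0$, at every pair*
$$\rho_{\widehat P}(\widehat V)-\rho_P(\widehat V)\lesssim\kappa\big(\mathrm{sd}_P(V^\star)+\sqrt\Lambda\big)+\omega.\tag{4}$$
*Then $\mathrm{err}(\widehat\pi)\lesssim\varepsilon_N+H\omega$.*

*(c) $\mathrm{err}(\widehat\pi)\lesssim H\varepsilon_N$.*

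### 5.2 Proof outline of the upper bounds

By Lemma 3, it remains to bound the overfitting term $\omega$. For TV, uniform stability does this (Appendix B).

For $\chi^2$, we split the seeds into blocks. Let $W_b$ be the value computed without block $b$. It is independent of that block, so it does not overfit it. We then compare $W_b$ with $\widehat V$ in both directions (Appendix C). Convexity shows that $\widehat V$ is never much above $W_b$. The reverse comparison can fail, but at each state it holds for all but a small fraction of the blocks.

### 5.3 Construction of the hard instances

We specify costs $1-r$, which are zero unless stated otherwise. Let $M$ be the power of two in $[N^6,2N^6)$, and put
$$p=\frac{\bar\sigma}4,\qquad\lambda=N^{-150/(\bar\sigma H)},\qquad\theta=\frac18\min\Big\{1,H^2\sqrt{\frac\sigma N}\Big\},\qquad\tau=\frac{\lambda\theta}4.$$
A seed is generated by a *label* $g$, uniform on $[M]$, and an independent *coin* $u\in\{0,1,2\}$ with $\mathbb P(u=1)=\mathbb P(u=2)=p$. There are four kinds of states.

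- **The failure state** is absorbing and costs $1$ per step.
- **Leaves** are triples $(j,\{i\},m)$ with $i,j\in[M]$ and $m\in[N]$. If $m=1$ and $i\ne j$, the leaf moves to the failure state when $g=i$, and stays put otherwise. All other leaves are absorbing.
- **Gates** are triples $(j,I,m)$ with $j\in[M]$, $m\in[N]$, and $I\subseteq[M]$ a dyadic interval with halves $I_1,I_2$. An action is a number $m_1\in[m]$, and we set $m_2=m+1-m_1$. The gate moves to $(j,I_u,m_u)$ if $u\in\{1,2\}$, and stays put if $u=0$.
- **Decision states** $x_j$, for $j\in[M]$, have two actions. *Stop* moves to $(j,[M],N)$. *Redraw* costs $\tau$ and moves to $x_g$.

We duplicate actions so that every state has $N$ of them, and set $s_0=x_1$. There are at most $2M^2N+M+1\le N^{14}$ states.

At a gate, the controller claims that fewer than $m$ sampled labels lie in $I\setminus\{j\}$. It splits the claim between the two halves, and the adversary challenges one of them. In the empirical model, stopping at $x_j$ is therefore free exactly when $j$ was sampled. One redraw seems to guarantee such a $j$. In the true model it almost never does, and the learned policy keeps paying $\tau$. Appendix D gives the details.

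## 6 Other related works

**Shared randomness.** Ng and Jordan (2000) fix random seeds for policy search within a class of bounded complexity. Chen et al. (2026) derive limit laws for the sample average approximation of non-robust infinite-horizon control.

**Origins of the tools.** Generalization from uniform stability is developed by Bousquet and Elisseeff (2002), Feldman and Vondrák (2019) and Bousquet et al. (2020). Our use of blocks is a form of cross-fitting (Chernozhukov et al., 2018), applied only in the analysis. Step 3 of Appendix C adds violating seeds one at a time, in the spirit of Clarkson (1995). Replacing a negation by a threshold function on inputs of fixed weight is due to Berkowitz (1982), and our gates implement the usual divide-and-conquer circuit for thresholds.

## 7 Discussions

The uncertainty set determines whether a plug-in planner can safely reuse its data. Under TV it can, to leading order. Under $\chi^2$, the answer is governed by the ratio of $\sigma H$ to $\log N$. In our hard instance the reported value is accurate while the policy is poor, so a good value estimate does not certify the policy.

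Several quantitative questions remain. The constants in the exponents of Theorems 2 and 3 do not match, and for $\sigma\gg1$ the exponents differ by a further factor $\log\sigma$. We have not optimized the polynomial $k^{10}$. The hard instance is also artificial, and structure such as convexity of the value function may rule it out.

## Appendix A. Proof of the preliminaries

**Proof of Lemma 1.** Fix a pair and $\alpha,c$. The first bound is Bernstein's inequality, since clipping does not increase variance.

For the second, let $X=[W]_\alpha-c$, $v=PX^2$ and $\widehat v=\widehat PX^2$. Since $|X|\le B$, Bernstein's inequality gives $|\widehat v-v|\lesssim\kappa B\sqrt v+\kappa^2B^2$. If $\sqrt v\ge\kappa B$, use $|\sqrt{\widehat v}-\sqrt v|\le|\widehat v-v|/\sqrt v$. Otherwise use $|\sqrt{\widehat v}-\sqrt v|\le|\widehat v-v|^{1/2}$.

Take a union bound over the pairs and a grid of mesh $B/N$ for $\alpha$ and $c$. Both expressions are $O(1)$-Lipschitz in these parameters, so the bounds extend off the grid. Minimizing over $c$ gives the last claim. ∎

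**Proof of Lemma 2.** We have
$$\gamma\,\mathrm{sd}_Q(W)^2\le\gamma QW^2-(\gamma QW)^2\le\gamma QW^2-W^2+2W(W-\gamma QW)\le\gamma QW^2-W^2+2B(1+e).$$
Let $G=(\mathrm{Id}-\gamma Q)^{-1}$ and $x=\|Ge\|_\infty$. Applying $G$ gives $G\,\mathrm{sd}_Q(W)^2\le4B(H+x)$. The rows of $G$ sum to $H$, so Cauchy–Schwarz yields
$$x\le2a_1\sqrt{BH(H+x)}+a_0H\le2a_1H\sqrt B+\frac x2+2a_1^2BH+a_0H.\qquad∎$$

**Proof of Lemma 3.** (a) Assume $\kappa^2\Lambda\le1$, since otherwise $\varepsilon_N\ge H$. Then $\kappa B\lesssim\sqrt\Lambda$. By (1), (2) and Lemma 1,
$$e:=|\rho_{\widehat P}(V^\star)-\rho_P(V^\star)|\lesssim\kappa\big(\mathrm{sd}_P(V^\star)+\sqrt\Lambda\big).\tag{5}$$
By Lemma 1 and (3), we may replace $\mathrm{sd}_P$ here by $\mathrm{sd}_Q$ for any $Q\in\mathcal U^\sigma(\widehat P)$.

First use the actions of $\pi^\star$, and let the rows of $Q$ attain $\rho_{\widehat P}(\widehat V)$. Then $V^\star\le r+\gamma QV^\star+e$ and $\widehat V\ge r+\gamma Q\widehat V$. Hence $V^\star-\widehat V\le(\mathrm{Id}-\gamma Q)^{-1}e$. Lemma 2 with $W=V^\star-\min V^\star$ bounds this by $C\varepsilon_N$.

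Next use the actions of $\widehat\pi$, and let the rows of $Q$ attain $\rho_{\widehat P}(V^\star)$. Then $V^\star\ge r+\gamma QV^\star-e$ and $\widehat V\le r+\gamma Q\widehat V$. Hence $\widehat V-V^\star\le(\mathrm{Id}-\gamma Q)^{-1}e$. Now apply Lemma 2 with $W=\max V^\star-V^\star$.

(b) Use the actions of $\widehat\pi$, and let the rows of $Q$ attain $\rho_P(V^{\widehat\pi})$. Let $e$ be the positive part of the left side of (4). Then $V^{\widehat\pi}=r+\gamma QV^{\widehat\pi}$ and $\widehat V\le r+\gamma Q\widehat V+e$.

Since $\varepsilon_N\le\sqrt\Lambda$, part (a) and (3) give $\mathrm{sd}_P(V^\star)\le\mathrm{sd}_Q(\widehat V)+C\sqrt\Lambda$. Lemma 2 with $W=\widehat V-\min\widehat V$ gives $\widehat V-V^{\widehat\pi}\lesssim\varepsilon_N+H\omega$. Combine this with (a).

(c) If $\kappa H>1$, then $H\varepsilon_N\ge H$. Otherwise, (5) and the $1$-Lipschitz property of $\rho$ give (4) with $\omega=\|\widehat V-V^\star\|_\infty$. ∎

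## Appendix B. Proof of the upper bound with TV distance: Theorem 1

We use the generalization bound of Bousquet et al. (2020). Let $h$ be a function of a seed that is determined by $\xi_1,\dots,\xi_N$ and satisfies $|h|\le b$. Suppose that replacing one $\xi_i$ changes $h$ by at most $\beta$ in sup norm. Then, with probability at least $1-\delta$,
$$\Big|\frac1N\sum_ih(\xi_i)-\mathbb E_\xi h(\xi)\Big|\lesssim\beta\log(eN)\log\frac e\delta+b\sqrt{\frac{\log(e/\delta)}N}.$$

Assume $\kappa H\le1$, since otherwise the claimed bound exceeds $H$. By (1), replacing one seed changes $\rho_{\widehat P}(W)$ by at most $H/N$ whenever $0\le W\le H$. By contraction, it changes $\widehat V$ by at most $H^2/N$.

For each pair and each $\alpha$ in a grid of mesh $H/N$ on $[0,H]$, let $h(\xi)$ be $([\widehat V]_\alpha-[V^\star]_\alpha)(\xi(s,a))$, truncated to $[-C\varepsilon_N,C\varepsilon_N]$. By Lemma 3(a), the truncation is inactive with high probability. The cited bound and a union bound give, at every pair and for all $\alpha$,
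$$\big|(\widehat P-P)([\widehat V]_\alpha-[V^\star]_\alpha)\big|\lesssim\frac{H^2\ell^2}N+\kappa\varepsilon_N.$$
Since $\varepsilon_N\le\sqrt\Lambda$, Lemma 1 and (1) now give (4) with $\omega=H^2\ell^2/N$. Apply Lemma 3(b). ∎

## Appendix C. Proof of the upper bound with $\chi^2$ divergence: Theorem 2

Lemma 3 gives the value bound and covers $N<k^{10}$. So assume $N\ge k^{10}$, which implies $\kappa H\le1$. Note that $k\ge4$. Put
$$K=k^2,\qquad\nu=\frac{2K}N,\qquad m=\Big\lceil\frac{\ell}{\log(2K)}\Big\rceil,\qquad\omega=\varepsilon_N(k^{10}/N)^{1/\Gamma}.$$
We will prove (4), using the elementary bounds
$$\varepsilon_N^2\le\nu H^2,\qquad \nu H^2\lesssim N^{-1/2}\le\frac{\varepsilon_N}H=\kappa\sqrt\Lambda,\qquad(1+\sqrt\sigma)\sqrt{\ell/k}\lesssim\frac1H.\tag{6}$$

Split $[N]$ into *groups* with sizes in $[K,2K)$. Split each group into *blocks* with sizes in $[k,2k)$. For $I\subseteq[N]$, let $\widehat P_I$ and $\widehat V_I$ be computed from the seeds indexed by $I$. For a block $b$, put $w_b=|b|/N$ and $W_b=\widehat V_{[N]\setminus b}$.

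Let $\mathcal I$ consist of $[N]$, the complements of blocks, and all sets $([N]\setminus R)\cup R'$, where $R$ is a group, $R'\subseteq R$ and $|R'|<m$. Since $(2K)^{m-1}\le e^\ell$, we have $|\mathcal I|\le4Ne^\ell$. Every member has at least $N/2$ elements.

A union bound over $\mathcal I$ therefore changes only constants in Lemmas 1 and 3(a). We obtain an event $\mathcal E$, of probability at least $1-\delta/3$, on which Lemma 1 holds for $V^\star$ and every $\widehat P_I$ with $I\in\mathcal I$, and
$$\|\widehat V_I-V^\star\|_\infty\le\epsilon_0:=C\varepsilon_N\qquad\text{for all }I\in\mathcal I.$$

**Step 1: extra seeds cannot raise the value much.** Let $I\subsetneq I'$ and $\eta=|I'\setminus I|/|I'|$. The $\chi^2$ divergence is jointly convex. So $Q\in\mathcal U^\sigma(\widehat P_I)$ implies $(1-\eta)Q+\eta\widehat P_{I'\setminus I}\in\mathcal U^\sigma(\widehat P_{I'})$. Thus $\rho_{\widehat P_{I'}}(W)\le\rho_{\widehat P_I}(W)+\eta H$ for $0\le W\le H$. Monotonicity and contraction give
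$$\widehat V_{I'}\le\widehat V_I+\eta H^2.\tag{7}$$

**Step 2: typical extra seeds cannot lower the value much.**

**Lemma 4.** *For each $I\in\mathcal I$ and each state $y$, there is a set $\mathcal B(I,y)$ of seeds with the following properties. It is determined by $(\xi_i)_{i\in I}$, and it has probability at most $(2K)^{-2}$ under the seed distribution. On $\mathcal E$, if $\xi_i\notin\mathcal B(I,y)$ for all $i\notin I$, then*
$$\widehat V_I(y)-\widehat V(y)\lesssim\varepsilon_N/H+\omega.$$

*Proof.* Let $T=[N]\setminus I$, which we may assume is nonempty. Note that $|T|/N\le\nu$. Let $\pi$ be greedy for $\widehat V_I$ in the model $\widehat P_I$, with ties broken by a fixed rule. All kernels in this proof use the actions of $\pi$.

For each state $s$, let $(\alpha_s,c_s)$ attain (2) for $\rho_{\widehat P_I}(\widehat V_I)$ at $(s,\pi(s))$. Using the rows at that pair, define
$$X_s=[\widehat V_I]_{\alpha_s}-c_s,\qquad v_s=\widehat P_IX_s^2,\qquad z_s=\widehat P_TX_s^2\le H^2.$$
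Inserting the same dual variables into (2) for $\widehat P$ gives $\rho_{\widehat P}(\widehat V_I)\ge\rho_{\widehat P_I}(\widehat V_I)-e(s)$, where
$$e(s)=\nu H+\sqrt\sigma\big(\sqrt{v_s+\nu z_s}-\sqrt{v_s}\big).$$
For $0\le x\le\nu H^2$ we have $(\sqrt{v+x}-\sqrt v)^2\le x\cdot\nu H^2/(v+\nu H^2)$. Therefore
$$e(s)^2\le2\nu^2H^2\Big(1+\frac{\sigma z_s}{v_s+\nu H^2}\Big)\le2(1+\sigma)\nu H^2.\tag{8}$$

Let $\mu$ and $\mu'$ be the normalized discounted occupancy distributions started from $y$, under $\widehat P_I$ and $\widehat P$ respectively. Define
$$d(\xi)=\sum_s\mu(s)\frac{X_s(\xi(s,\pi(s)))^2}{v_s+\nu H^2},\qquad\mathcal B(I,y)=\big\{\xi:d(\xi)>4K^2\,\mathbb E_{\xi'}d(\xi')\big\}.$$
This set depends only on the seeds in $I$, and Markov's inequality bounds its probability.

On $\mathcal E$, Lemma 1 and $\|\widehat V_I-V^\star\|_\infty\le\epsilon_0$ give $\|X_s\|_P\le\sqrt{v_s}+C\varepsilon_N$. By (6), it follows that $\mathbb E_{\xi'}d(\xi')\lesssim1$. If no seed in $T$ lies in $\mathcal B(I,y)$, the first inequality in (8) then yields $\mu e^2\lesssim\nu^2H^2(1+\sigma K^2)$.

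The rows of $\widehat P_I$ and $\widehat P$ are within TV distance $\nu$. So their $t$-step laws are within $t\nu$, and $\mu,\mu'$ are within $H\nu$. With the second inequality in (8), this gives
$$\mu'e^2\lesssim(1+\sigma)H^2\nu^2(K^2+H)\lesssim k^9/N^2.\tag{9}$$

Let the rows of $Q$ attain $\rho_{\widehat P}(\widehat V)$. Then $\widehat V_I\le r+\gamma Q\widehat V_I+e$ and $\widehat V\ge r+\gamma Q\widehat V$. Let $t_0$ be the least integer with $(1+\sigma)^{t_0}>N/k^{10}$. Iterating $t_0$ times gives
$$\widehat V_I(y)-\widehat V(y)\le\sum_{t<t_0}\gamma^t(Q^te)(y)+2\gamma^{t_0}\epsilon_0.$$
The last term is $O(\omega)$, because $\gamma^{t_0}\le\exp(-t_0/H)\le(k^{10}/N)^{1/\Gamma}$.

For the sum, the $\chi^2$ constraint and Cauchy–Schwarz give $(Qf)^2\le(1+\sigma)\widehat Pf^2$ for every $f$. By induction, $(Q^te)^2\le(1+\sigma)^t\widehat P^te^2$. Cauchy–Schwarz in $t$ and (9) now bound the sum by
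$$H\sqrt{\frac N{k^{10}}\,\mu'e^2}\lesssim\frac H{\sqrt{kN}}\le\frac{\varepsilon_N}H.\qquad∎$$

**Step 3: few blocks are influential.** Fix a group $R$ and a state $y$. Start from $I=[N]\setminus R$. While some $i\notin I$ has $\xi_i\in\mathcal B(I,y)$, add the smallest such $i$ to $I$.

Consider a fixed sequence of $m$ distinct indices in $R$. Each of its seeds is independent of the seeds outside $R$ and of those earlier in the sequence. So the probability that each lies in the set $\mathcal B$ defined by its predecessors is at most $(2K)^{-2m}$. There are at most $(2K)^m$ sequences. Hence the procedure makes $m$ additions with probability at most $(2K)^{-m}\le e^{-\ell}$.

There are at most $SN/16$ choices of $(R,y)$. So, with probability at least $1-\delta/3$, every run stops after at most $m-1\le\ell$ additions.

The final set $I$ then belongs to $\mathcal I$ and satisfies the hypothesis of Lemma 4. If a block $b\subseteq R$ contains no added index, then $I\subseteq[N]\setminus b$. On $\mathcal E$, (7), Lemma 4 and (6) give
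$$W_b(y)\le\widehat V_I(y)+2\nu H^2\le\widehat V(y)+\Delta,\qquad\Delta:=C(\varepsilon_N/H+\omega).$$
The other blocks of $R$ contain at most $2k\ell\le2\ell|R|/k$ indices. Summing over groups, we get
$$\sum_bw_b\,\mathbf 1\{W_b(y)>\widehat V(y)+\Delta\}\le2\ell/k\qquad\text{for every state }y.\tag{10}$$

**Step 4: cross-fitting.** Fix a state-action pair. On the set of pairs (block, state), define
$$\Pi(b,y)=w_bP(y),\qquad\widehat\Pi(b,y)=w_b\widehat P_b(y),\qquad\mathbf W(b,y)=W_b(y).$$
We claim that, on $\mathcal E$ and outside an event of probability $\delta/3$, at every state-action pair
$$\rho_{\widehat\Pi}(\mathbf W)-\rho_\Pi(\mathbf W)\lesssim\kappa\big(\mathrm{sd}_P(V^\star)+\sqrt\Lambda\big).\tag{11}$$

It suffices to compare the objectives in (2) for $\alpha,c$ on a grid of mesh $H/N$, because the rounding error is $O((1+\sqrt\sigma)H/N)=O(\kappa\sqrt\Lambda)$. The bounds below hold simultaneously by a union bound over pairs, blocks and grid points. When treating block $b$, we condition on the other seeds. They determine $W_b$, and we need only consider the case $\|W_b-V^\star\|_\infty\le\epsilon_0$.

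For the mean term, Hoeffding's inequality gives $(\widehat P_b-P)([W_b]_\alpha-[V^\star]_\alpha)\lesssim\epsilon_0\sqrt{\ell/k}$. Averaging over $b$ and using Lemma 1,
$$(\widehat\Pi-\Pi)[\mathbf W]_\alpha\lesssim\kappa\,\mathrm{sd}_P(V^\star)+\kappa^2H+\epsilon_0\sqrt{\ell/k}.$$

For the norm term, let $X_b=[W_b]_\alpha-c$ and $Y=(|[V^\star]_\alpha-c|-\epsilon_0)_+$. The vector $Y$ is deterministic, and $|X_b|-2\epsilon_0\le Y\le|X_b|$. Hence
$$0\le X_b^2-Y^2\le4\epsilon_0|X_b|.\tag{12}$$
An average of $n$ independent copies of $Z\ge0$ is at least $\mathbb EZ-\sqrt{2t\,\mathbb EZ^2/n}$ with probability at least $1-e^{-t}$ (Maurer, 2003). Apply this to $X_b^2-Y^2$ on block $b$, and to $Y^2\le HY$ on the whole sample.

Write $v=\|[\mathbf W]_\alpha-c\|_\Pi^2$, and let $\widehat v$ be its analogue under $\widehat\Pi$. Both $\|Y\|_P$ and $\sum_bw_b\|X_b\|_P$ are at most $\sqrt v$. Therefore
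$$v-\widehat v\lesssim\sqrt v\,\big(\kappa H+\epsilon_0\sqrt{\ell/k}\big),\qquad\text{and so}\qquad\sqrt v-\sqrt{\widehat v}\lesssim\kappa H+\epsilon_0\sqrt{\ell/k}.$$
Now (11) follows from (2), (6) and $\sqrt\sigma H\le\sqrt\Lambda$.

**Step 5: putting the pieces together.** Regard $\widehat V$ as a function of $(b,y)$ that ignores $b$. Since (2) depends only on laws, (7) gives
$$\rho_{\widehat P}(\widehat V)=\rho_{\widehat\Pi}(\widehat V)\le\rho_{\widehat\Pi}(\mathbf W)+\nu H^2.$$
Let $\widetilde{\mathbf W}=\min\{\mathbf W,\widehat V+\Delta\}$. By (10), $\|\mathbf W-\widetilde{\mathbf W}\|_\Pi\le2\epsilon_0\sqrt{2\ell/k}$. By (2), $\rho_\Pi$ is $(1+\sqrt\sigma)$-Lipschitz in $L^2(\Pi)$. Using (6) and monotonicity,
$$\rho_\Pi(\mathbf W)\le\rho_\Pi(\widetilde{\mathbf W})+C\varepsilon_N/H\le\rho_P(\widehat V)+\Delta+C\varepsilon_N/H.$$
These two displays and (11) prove (4). Lemma 3(b) completes the proof. ∎

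## Appendix D. Proof of the lower bound with $\chi^2$ divergence: Theorem 3

Consider the instance of Section 5.3, and let $\widehat D=H-\widehat V$ be the empirical optimal cost. The controller minimizes cost. The adversary maximizes it and must stay within the support of the ball's center. The assumptions give $N\ge300$, $Np\ge75$ and $\lambda\ge N^{-1/2}$.

**Step 1: a typical sample.** With probability at least $1-N^2/M$, the $N$ labels are distinct and none equals $1$. By Chebyshev's inequality, the frequencies of $u=1$ and $u=2$ both lie in $[p/2,3p/2]$ with probability at least $1-8/(Np)$. All of this holds with probability at least $7/8$, and we assume it from now on. Let $J$ be the set of sampled labels.

**Step 2: the value of the counting game.** Let $n=|(J\cap I)\setminus\{j\}|$. We prove by induction on $|I|$ that
$$\widehat D(j,I,m)=0\ \text{ if }n<m,\qquad\widehat D(j,I,m)\ge\theta\Big(1+\frac{16}{\bar\sigma H}\Big)^{-\log_2|I|}\ \text{ if }n\ge m.\tag{13}$$

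*Leaves.* If $n<m$, the leaf is absorbing in the empirical model and has cost zero. Otherwise $m=1$ and $i\in J\setminus\{j\}$, so the leaf fails with empirical probability $1/N$.

Let $q=\frac12\sqrt{\sigma/N}\le\frac12$. The adversary can make the failure probability at least $q$: if $q>1/N$, raising it to $q$ costs divergence at most $2Nq^2\le\sigma$. Hence
$$\widehat D\ge\frac{\gamma qH}{1-\gamma+\gamma q}\ge\frac H2\min\{1,\gamma qH\}\ge\theta.$$

*Gates with $n<m$.* Let $n_1,n_2$ be the counts in the two halves. The action $m_1=n_1+1$ is available, and it gives $m_2=m-n_1>n_2$. Both children have cost zero. Hence $\widehat D\le\gamma\widehat D$ at the gate, so $\widehat D=0$.

*Gates with $n\ge m$.* Consider the optimal action. Since $m_1+m_2=m+1$, some $h\in\{1,2\}$ has $n_h\ge m_h$. Let $D'$ be the cost of that child, and let $\widehat p\le3p/2$ be the empirical probability of the other child.

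The adversary can condition on not moving to the other child, at divergence $\widehat p/(1-\widehat p)\le\bar\sigma$. The gate then moves to child $h$ with some probability $p'\ge p/2$, and stays put otherwise. Thus $\widehat D\ge\gamma\big((1-p')\widehat D+p'D'\big)$, which gives
$$\widehat D\ge\frac{D'}{1+1/(\gamma p'H)}\ge\frac{D'}{1+16/(\bar\sigma H)}.$$
This proves (13).

**Step 3: the learned policy.** We have $\log_2M\le9\log N$. Also, $|J\setminus\{j\}|\ge N$ exactly when $j\notin J$. By (13), $\widehat D(j,[M],N)$ is zero for $j\in J$ and at least $\lambda\theta$ for $j\notin J$.

It follows that $\widehat D(x_j)=0$ for $j\in J$, so redrawing has empirical cost exactly $\tau$. For $j\notin J$, stopping has empirical cost at least $\gamma\lambda\theta\ge2\tau$. Therefore $\widehat\pi$ redraws at every $x_j$ with $j\notin J$, including $x_1$.

**Step 4: its true performance.** Under the nominal kernel, a redraw lands in $J$ with probability $N/M\le1/H$. So the robust cost of $\widehat\pi$ from $x_1$ is at least
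$$\tau\sum_{t\ge0}\gamma^t(1-N/M)^t\ge\tau H/2.$$

Now consider a policy that stops at once. It pays only in the failure state. Under any kernel in the true uncertainty set, it enters that state with probability at most $1/M+\sqrt{\sigma/M}\le2\sqrt{\sigma/M}$ per step. Using $M\ge N^6$ and $H,\sigma\le N$, its cost is at most
$$2H^2\sqrt\sigma\,N^{-3}\le16N^{-3/2}H\theta\le\frac{\lambda\theta H}{16}=\frac{\tau H}4.$$
Hence
$$V^\star(x_1)-V^{\widehat\pi}(x_1)\ge\frac{\tau H}4=\frac\lambda{128}\min\Big\{H,\sqrt{\sigma H^6/N}\Big\}.\qquad∎$$

## Appendix E. Proof of Proposition 1

Let $C_1$ be a large constant, on which no other constant below depends. Put
$$n_0=\lceil C_1H^2\Lambda\ell'/\varepsilon^2\rceil,\qquad n_1=\lceil C_1(1+\sigma)H^2\ell'\rceil,\qquad\kappa_0=\sqrt{\ell'/n_0}.$$
We estimate means by the median of means. From $n$ seeds it estimates $Pf$ within $C\,\mathrm{sd}_P(f)\sqrt{\ell'/n}$, with failure probability $e^{-C'\ell'}$. Each function estimated below is fixed before its batch is drawn, so a union bound covers all estimates.

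The algorithm runs in epochs. An epoch starts with a number $u\in[\varepsilon,H]$, a policy $\pi$ and a vector $W_0$ such that
$$0\le W_0\le\mathcal T^\pi W_0,\qquad\|V^\star-W_0\|_\infty\le u.$$
It ends with the same properties for $u/2$. The first epoch uses $W_0=0$, $u=H$ and any policy. Within an epoch we maintain $W_0\le W_t\le\mathcal T^\pi W_t$. This implies $W_t\le V^\pi\le V^\star$, and so $\|W_t-W_0\|_\infty\le u$.

**Estimating the Bellman update.** For $\alpha,c$ on a grid of mesh $H/n_0$, put $X_t=[W_t]_\alpha-c$ and $Y=(|[W_0]_\alpha-c|-u)_+$. At the start of the epoch, estimate $P[W_0]_\alpha$ and $PY^2$ from $n_0$ fresh seeds. At step $t$, estimate $P([W_t]_\alpha-[W_0]_\alpha)$ and $P(X_t^2-Y^2)$ from $n_1$ fresh seeds. Add the corresponding estimates, truncate the second moment at zero, and insert the results into (2).

As in (12), $Y^2\le H|X_t|$ and $0\le X_t^2-Y^2\le4u|X_t|$. So $\|X_t\|_P$ is estimated within $C(\kappa_0H+u\sqrt{\ell'/n_1})$. The resulting estimate of $\rho_P(W_t)$ has error
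$$\lesssim\kappa_0\,\mathrm{sd}_P(W_0)+\frac{u}{H\sqrt{C_1}}.$$

By Lemma 1, the quantities $\mathrm{sd}_P(W_0)$, $\mathrm{sd}_P(V^\star)$ and the empirical standard deviation of $W_0$ on the first batch differ by $O(\kappa_0H+u)=O(u)$. Moreover, $\kappa_0\le1/(H\sqrt{C_1})$. Subtracting a computable margin therefore yields $\underline\rho_t$ with
$$0\le\rho_P(W_t)-\underline\rho_t\le e:=C\Big(\kappa_0\,\mathrm{sd}_P(V^\star)+\frac{u}{H\sqrt{C_1}}\Big).$$

**The update.** Set $W_{t+1}=\max\{W_t,\max_a(r+\gamma\underline\rho_t)\}$. Wherever the value increases, switch $\pi$ to a maximizing action. Monotonicity of $\rho$ preserves the invariant.

**Progress.** Use the actions of $\pi^\star$. Let $Z$ solve $Z=r-e+\gamma\rho_P(Z)$, and let the rows of $Q$ attain $\rho_P(Z)$. We have $Z\le V^\star$ and $W_{t+1}\ge r-e+\gamma\rho_P(W_t)$. By induction, $Z-W_t\le\gamma^tu$.

Also $V^\star\le r+\gamma QV^\star$. So (3) and Lemma 2 give
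$$V^\star-Z\le(\mathrm{Id}-\gamma Q)^{-1}e\lesssim u/\sqrt{C_1}.$$
For large $C_1$, we get $V^\star-W_t\le u/2$ after $t=\lceil2H\rceil$ steps.

After $\lceil\log_2(H/\varepsilon)\rceil$ epochs, the policy is $\varepsilon$-optimal. Since $(1+\sigma)H\le\Lambda$, each epoch uses $n_0+\lceil2H\rceil n_1\lesssim n_0$ seeds. ∎
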